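# How often are two binary-input channels comparable? Exact exponents under Jeffreys' prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial orders on channels are useful only for the pairs that they compare. Hirche and Shaya showed that binary input symmetric output (BISO) channels with equal KL contraction coefficient are always less noisy comparable if they have at most three outputs, and that this can fail with four. We ask how likely comparability is for large output alphabets, when both channels are drawn independently from Jeffreys' prior. We prove two main results. First, BISO channels with $2n$ outputs are less noisy comparable with probability of exact order $n^{-3/16}$, also after their contraction coefficients are equalized by erasures. Second, the probability that they are more capable comparable converges to a number between $0.69$ and $0.85$. For general binary-input channels with $n$ outputs, the less noisy probability has exact order $n^{-3/8}$ and the more capable probability has a limit in $(0,1)$. The exponents come from the real zeros of the Gaussian power series.

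## I. Introduction

The less noisy and more capable orders [1] express that one channel carries more information than another, however it is used. Among BISO channels of equal capacity, Geng et al. [2] proved that the erasure channel and the binary symmetric channel are extremal in the more capable order. Hirche and Shaya [3] proved the analogue for the less noisy order at equal contraction coefficient; see also [4, Lemma 2]. They further showed that channels with equal coefficient and at most three outputs are always comparable [3, Lemma III.2], and gave an incomparable pair with four outputs. This leaves open whether such pairs are the exception or the rule.

We answer this for Jeffreys' prior, that is, for the volume defined by the Fisher metric. For two independent channels, the probability of being comparable behaves as follows as $n\to\infty$.

| | less noisy | more capable |
|---|---|---|
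| BISO, $2n$ outputs | $\Theta(n^{-3/16})$ | limit in $(0.69,\,0.85)$ |
| binary input, $n$ outputs | $\Theta(n^{-3/8})$ | limit in $(0,1)$ |

The choice of prior matters for the less noisy column (Remark III.3).

We know of no earlier result of this kind for either order. The closest work concerns random probability vectors. Fried [5] found exact formulas for stochastic dominance. For majorization, Cunden et al. [6] related comparability to the persistence of integrated random walks and predicted a decay close to $n^{-0.41}$. Jain, Kwan and Michelen [7] proved the upper bound $O((n/\log n)^{-1/16})$.

Our starting point is that the Fisher information of a random channel is governed by a power series with orthonormal random coefficients. Less noisy comparability then becomes the absence of sign changes. Dembo et al. [8] reduced the corresponding problem for random polynomials to a Gaussian process, up to a factor $n^{o(1)}$. The exponent $3/16$ of that process was computed by Poplavskyi and Schehr [9] and established by FitzGerald, Tribe and Zaboronski [10], whose theorem we use. From [8] we borrow the ideas of strong approximation and of forcing a few terms to dominate at the boundary. A bound for moving barriers (Lemma II.2) lets us lose only constant factors.

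## II. Preliminaries

A binary channel $W$ has inputs $\{0,1\}$ and transition probabilities $a_y=W(y|0)$, $b_y=W(y|1)$. It is BISO if $a_y=b_{-y}=:p_y$. Logarithms are natural. Let $I_W(q)$ be the mutual information when $P(X=0)=q$, and let
$$J_W(q)=-I_W''(q)=\sum_y\frac{(a_y-b_y)^2}{qa_y+(1-q)b_y}.$$
Let $V$ be a second channel, with output $Y'$. Then $W$ is *more capable* than $V$ if $I_W\ge I_V$. It is *less noisy* than $V$ if $I(U:Y)\ge I(U:Y')$ for all $P_{UX}$. By van Dijk's criterion [11], the latter holds if and only if $I_W-I_V$ is concave, so
$$W\succeq_{\rm l.n.}V\iff J_W\ge J_V\ \text{ on }(0,1).\tag{II.1}$$

A BISO channel has contraction coefficient $\eta_{KL}(W)=J_W(1/2)/4$ [3, Lemma II.2]. Erasing the output with probability $e$ multiplies $J_W$ by $1-e$. To *equalize* two BISO channels, we erase the output of the one with the larger coefficient so that the coefficients agree. The criterion (II.1) then compares $J_W/\eta_{KL}(W)$ with $J_V/\eta_{KL}(V)$.

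Jeffreys' prior on a simplex is the Dirichlet law with all parameters $1/2$. In a *random BISO channel*, $(p_{\pm1},\dots,p_{\pm n})$ has this law. In a *random binary channel*, $(a_1,\dots,a_n)$ and $(b_1,\dots,b_n)$ are independent with this law.

Both can be built from independent pairs $(G_i,\phi_i)$, $i\le n$, where $G_i$ is standard exponential and $\phi_i$ is independent and uniform on $(0,\pi)$. By polar coordinates,
$$A_i=G_i\cos^2(\phi_i/2),\qquad B_i=G_i\sin^2(\phi_i/2)$$
are independent Gamma$(1/2)$ variables. Denote the sums of the $A_i,B_i,G_i$ by $S_A,S_B,S$. We take $(p_i,p_{-i})=(A_i,B_i)/S$ for BISO channels and $(a_i,b_i)=(A_i/S_A,B_i/S_B)$ for binary channels. We also put
$$\hat W_k=S^{-1}\sum_iG_i\cos 2k\phi_i.$$
From now on, $V$ is an independent copy of $W$ and $n$ is large. The constants $c,C>0$ do not depend on $n$, and $\asymp$ means equality up to such constants.

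Set $r=\tanh(t/2)$, so that $\sqrt{1-r^2}=\operatorname{sech}(t/2)$, and define
$$\kappa_t(\phi)=\sqrt{1-r^2}\;\operatorname{Re}\frac{\omega(\zeta)}{1-r\zeta},\qquad \Phi_W(t)=\frac1{\sqrt n}\sum_{i\le n}G_i\kappa_t(\phi_i).$$
We treat three cases together.

| case | $\zeta$ | $\omega(\zeta)$ | range of $t$ | $P_n$ |
|---|---|---|---|---|
| (a) BISO | $e^{2i\phi}$ | $\zeta$ | $[0,\infty)$ | $n^{-3/16}$ |
| (b) equalized BISO | $e^{2i\phi}$ | $\zeta+\zeta^2$ | $[0,\infty)$ | $n^{-3/16}$ |
| (c) binary | $e^{i\phi}$ | $\zeta^2$ | $\mathbb R$ | $n^{-3/8}$ |

Let $g,g_0,g_1,\dots$ be independent standard Gaussians. The process
$$Z(t)=\sqrt{1-r^2}\sum_{k\ge0}g_kr^k$$
is stationary, with covariance $\operatorname{sech}((t-s)/2)$. Put $\Gamma=Z$ in cases (a) and (c), and $\Gamma(t)=g\operatorname{sech}(t/2)+(1+r)Z(t)$ in case (b).

**Observation II.1.** *For every $n$, the process $\Phi_W$ is centered and has the covariance of $\Gamma$. If $\Phi$ consists of $m$ of its summands, then for every unit interval $Q$ in the range of $t$,*
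$$\mathbb E\sup_Q\,(|\Phi|+|\Phi'|)^2\le Cm/n.\tag{II.2}$$
*With $u=e^{-|t|}$ and $d=d(\phi)=\min\{\phi,\pi-\phi\}$, we also have*
$$|\kappa_t|\le\frac{C\sqrt u}{u+d},\qquad|\partial_\phi\kappa_t|\le\frac{C\sqrt u}{(u+d)^2},\qquad \kappa_t\ge\frac{u^{3/2}}{2|1-r\zeta|^2}-C.\tag{II.3}$$

*Proof.* The variables $G\cos k\phi$, $k\ge1$, are centered and orthonormal, so expanding in $r$ gives the covariance. Hence $\Phi,\Phi',\Phi''$ have second moments at most $Cm/n$. Now (II.2) follows from $\sup_Qf^2\le2\int_Q(f^2+f'^2)$.

The two upper bounds in (II.3) follow from $u\le1-r^2\le4u$ and $|1-r\zeta|\ge\max\{u,\sin\phi\}$. The lower bound is trivial for $|r|\le1/2$. For $|r|>1/2$, the quotient $(\omega(\zeta)-\omega(1/r))/(1-r\zeta)$ is bounded, $\omega(1/r)\ge1$, and
$$\operatorname{Re}\frac1{1-r\zeta}=\frac12+\frac{1-r^2}{2|1-r\zeta|^2}.\qquad\square$$

Put $T=\log n$ and $\varepsilon=T/\sqrt n$. Let $\mathcal T$ be the part of the range of $t$ with $|t|\le T$. Let $\mathcal A$ be the event that
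$$|2S_A/n-1|,\ |2S_B/n-1|,\ |\hat W_1|\le\varepsilon,\qquad \sup_{|t|\le T+1}(|\Phi_W|+|\Phi_W'|)\le n^{1/4},$$
and that the same holds for $V$. Bernstein's inequality and (II.2) give
$$\mathbb P(\mathcal A^c)\le CTn^{-1/2}=o(P_n).\tag{II.4}$$

By [10, Sections 1 and 3.1], the probability that $\sum g_kr^k$ has no zero in $[-1+2\delta,1-2\delta]$ is asymptotic to a positive constant times $\delta^{3/8}$ as $\delta\to0$. By stationarity and symmetry, every compact interval $I$ therefore satisfies
$$\mathbb P(Z\ge0\text{ on }I)\asymp e^{-3|I|/16}.\tag{II.5}$$

We need this estimate to survive perturbations of the barrier. Log-concavity is a familiar tool for constant barriers (see e.g. [12]), and we use it locally. For $h\ge0$ on $I$, write $\|h\|=\sum_{j\in\mathbb Z}\sup_{[j,j+1]\cap I}h$, where empty suprema are zero.

**Lemma II.2.** *Let $f,h$ be continuous on $I$, with $h\ge0$ and $f\le\sigma$ for some $\sigma\ge0$. Then*
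$$\mathbb P(Z\ge f-h\text{ on }I)\le e^{(2\sigma+8)\|h\|}\;\mathbb P(Z\ge f\text{ on }I).$$

*Proof.* By continuity, it suffices to prove this with both events restricted to a finite set $E\subset I$. The Gaussian vector $Z|_E$ is nondegenerate. So the function
$$F(v)=\log\mathbb P(Z\ge v\text{ on }E),\qquad v\in\mathbb R^E,$$
is smooth and decreasing, and it is concave by Prékopa's theorem. Put $\nu=-\nabla F(f)\ge0$. Concavity gives $F(f-h)\le F(f)+\sum_t\nu_th(t)$. It remains to show that $\nu(Q):=\sum_{t\in E\cap Q}\nu_t\le2\sigma+8$ for each unit interval $Q$.

Condition on $\{Z\ge f\text{ on }E\}$. Tilting by $e^{\lambda Z(s)-\lambda^2/2}$ shifts $Z$ by $\lambda\operatorname{sech}((\cdot-s)/2)$. Differentiating at $\lambda=0$ shows that the conditional mean of $Z(s)$ is
$$m(s)=\sum_{t\in E}\nu_t\operatorname{sech}((t-s)/2).$$
In particular, $m\ge\nu(Q)/2$ on $Q$.

Conditioning a Gaussian vector on a convex set does not increase the variance of any linear functional [13]. Thus $Z(s)$ and $Z'(s)$ have conditional variances at most $1$ and $1/4$. It follows that $\sup_Q|Z-m|$ has conditional mean at most $3/2$, and is at most $3$ with conditional probability at least $1/2$.

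Suppose that $\nu(Q)>2\sigma+8$. Then $Z\ge\sigma+1$ on $Q$ with conditional probability at least $1/2$. Using concavity again,
$$-\log2\le F(f+\mathbb 1_Q)-F(f)\le-\nu(Q),$$
which is a contradiction. $\square$

**Lemma II.3.** *Let $\rho(t)=e^{(|t|-T)/2}$ and $\beta=D(\sqrt\rho+1/T)$, where $D>0$ is fixed. Then, uniformly in $y\ge1$,*
$$\mathbb P(\Gamma\ge\beta\text{ on }\mathcal T)\ge cP_n,\qquad\mathbb P(\Gamma\ge-\beta-y\rho\text{ on }\mathcal T)\le CyP_n.$$

*Proof.* First let $\Gamma=Z$. Both $\sup\beta$ and $\|\beta\|$ are bounded, so the first claim follows from (II.5) and Lemma II.2 with $f=h=\beta$. The second claim is trivial if $y\ge\sqrt n$. Otherwise, restrict to $|t|\le T-2\log y$, where $\|\beta+y\rho\|\le C$. Lemma II.2 with $f=0$ and (II.5) give the bound $Cy^{3/4}P_n$.

In case (b), the conditions $g\ge0$ and $Z\ge\beta$ imply $\Gamma\ge\beta$. Moreover, for $h\ge0$, the inequality $\Gamma\ge-h$ implies $Z\ge-h-|g|\operatorname{sech}(t/2)$. Conditioning on $g$, the preceding argument costs only the extra factor $\mathbb Ee^{C|g|}<\infty$. $\square$

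## III. Main Results

We first transfer the Gaussian estimates to $\Delta=\Phi_W-\Phi_V$.

**Proposition III.1.** *In each of the cases (a), (b) and (c):*

1. *$\mathbb P(\Delta\ge-1/T\text{ on }\mathcal T)\le CP_n$.*
2. *With probability at least $cP_n$, the event $\mathcal A$ holds, $\Delta\ge1/T$ on $\mathcal T$, and $J_W(q)\ge2J_V(q)$ whenever $\min\{q,1-q\}\le n^{-2}$.*

*Proof.* Let $\Delta^\circ$ be $\Delta$ without the last two pairs of $W$. Let $\Sigma^\circ$ be the sum of $(1+G)/(nd(\phi))^2$ over the remaining $2n-2$ pairs of both channels. Steps 1–4 prove claim 1 and show that, for some constant $M\ge1$, the event
$$\mathcal E=\{\Delta^\circ\ge2/T-M\rho\text{ on }\mathcal T,\ \ \Sigma^\circ\le M\}$$
has probability at least $cP_n$. Step 5 deduces claim 2.

*Step 1: Poisson sample sizes.* Extend both samples to infinite sequences and cut them at independent Poisson$(n)$ indices. Let $\tilde\Delta$ and $\tilde\Sigma$ be the resulting sums, still normalized with $n$. The expected number of pairs added or removed is $O(\sqrt n)$.

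By (II.2), $\tilde\Delta$ is within $1/T$ of both $\Delta$ and $\Delta^\circ$ on $\mathcal T$, except with probability $O(T^3n^{-1/2})$. Since $\mathbb E\min\{1,(1+G)/(nd)^2\}\le C/n$, we also have $\Sigma^\circ\le\tilde\Sigma+1$ except with probability $O(n^{-1/2})$. Both error probabilities are $o(P_n)$. It therefore suffices to prove
$$\mathbb P(\tilde\Delta\ge-2/T)\le CP_n,\qquad\mathbb P(\tilde\Delta\ge3/T-M\rho,\ \tilde\Sigma\le M-1)\ge cP_n.\tag{III.1}$$
Here and below, inequalities between functions of $t$ are meant on $\mathcal T$.

*Step 2: Coupling.* Give each pair the position $x=nd(\phi)/\pi\in(0,n/2]$. Let $L_0(x)$ be the sum of $\pm G/2$ over the pairs with $\phi<\pi/2$ and position at most $x$, with sign $+$ for $W$ and $-$ for $V$. Define $L_1$ in the same way for $\phi>\pi/2$. These are independent symmetric compound Poisson processes with unit variance per unit length. Extend the marked Poisson points, and with them $L=(L_0,L_1)$, to all $x>0$. Their law then does not depend on $n$.

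We have $\tilde\Delta=\sqrt2\,\Lambda L$, where
$$\Lambda f(t)=\sqrt{\frac2n}\int_0^{n/2}\Big[\kappa_t\big(\tfrac{\pi x}n\big)\,df_0(x)+\kappa_t\big(\pi-\tfrac{\pi x}n\big)\,df_1(x)\Big].$$
For a standard planar Brownian motion $\xi$, the process $\Lambda\xi$ has the law of $\Gamma$, and we identify the two. Integrate by parts and use (II.3), $\rho=(nu)^{-1/2}$ and $\int_0^\infty\phi^{1/4}(u+\phi)^{-2}d\phi=Cu^{-3/4}$. This gives a constant $C_1\ge1$ such that, whenever $f(0)=0$,
$$|f(x)|\le y+y'x^{1/4}\ \text{ for all }x\quad\Longrightarrow\quad|\Lambda f|\le C_1(y\rho+y'\sqrt\rho).\tag{III.2}$$

We use the Komlós–Major–Tusnády theorem [14]. It couples a centered random walk, whose steps have unit variance and an exponential moment, with Brownian motion. The maximal error over $m$ steps exceeds $C\log m+y$ with probability at most $Ce^{-cy}$.

Divide the half-line into block $0$, which is $(0,1]$, and the blocks $(2^{j-1},2^j]$ for $j\ge1$. Couple the increments of $L$ and $\xi$ on each block by this theorem, independently across blocks. Call block $j\ge1$ *good* if

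- the increments of $L$ and $\xi$ from its left endpoint differ by at most $2^{j/4}$ throughout the block, and
- the sum of $1+G$ over its points is at most $2^{3j/2}$.

All other blocks, including block $0$, are *bad*. The oscillations of $L$ and $\xi$ on unit intervals have exponential tails. So the coupling, together with Chebyshev's inequality for the second condition, gives
$$\mathbb P(\text{block }j\text{ is bad})\le C4^{-j}.\tag{III.3}$$

Let $\mathcal F_j$ be generated by the points and by $\xi$ on $[0,2^j]$. Put $R_j=1+\sup_{x\le2^j}(|L|+|\xi|)$, so that $\mathbb ER_j^2\le C2^j$ by Doob's inequality. If all blocks after $j$ are good, then $|L(x)-\xi(x)|\le R_j+8x^{1/4}$ for all $x$, and hence
$$|\Lambda L-\Gamma|\le C_1(R_j\rho+8\sqrt\rho).\tag{III.4}$$
From now on, $\beta$ is as in Lemma II.3 with $D=8C_1+3$.

*Step 3: Removing the first blocks.* We claim that every $F\in\mathcal F_j$ satisfies
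$$\mathbb P(F,\ \Gamma\ge-\beta-C_1R_j\rho)\le C\,2^{j/2}\,\mathbb P(F)^{1/2}P_n.\tag{III.5}$$
Obtain $\hat\xi$ from $\xi$ by resampling its increments on $[0,2^j]$. Then $\hat\xi$ is a Brownian motion independent of $\mathcal F_j$. The event $\sup_{x\le2^j}|\hat\xi|\le4\cdot2^{j/2}$ has probability at least $1/2$ and is independent of all the original variables. On this event, $|\xi-\hat\xi|\le R_j+4\cdot2^{j/2}$ everywhere. By (III.2), the left side of (III.5) is thus at most
$$2\,\mathbb P\big(F,\ \Lambda\hat\xi\ge-\beta-C(R_j+2^{j/2})\rho\big)\le C\,\mathbb E\big[\mathbb 1_F(R_j+2^{j/2})\big]P_n,$$
where we applied Lemma II.3 conditionally on $\mathcal F_j$. The Cauchy–Schwarz inequality gives (III.5).

*Step 4: Proof of (III.1).* Almost surely there is a last bad block $j$. If $\tilde\Delta\ge-2/T$, then (III.4) gives $\Gamma\ge-\beta-C_1R_j\rho$. By (III.3) and (III.5), the probability of this is at most $C\sum_j2^{-j/2}P_n$. This is the upper bound.

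For the lower bound, Lemma II.3 gives $\mathbb P(\Gamma\ge\beta)\ge c_0P_n$. By (III.3) and (III.5), we can fix $j$, independently of $n$, such that
$$\mathbb P(\Gamma\ge\beta,\ \text{some block after }j\text{ is bad})\le c_0P_n/4.$$
Let $\Sigma_j$ be the sum of $(1+G)/(\pi x)^2$ over the points with $x\le2^j$. The variable $R_j+\Sigma_j$ is finite and $\mathcal F_j$-measurable, and its law does not depend on $n$. By (III.5), we can fix $M_0$ such that
$$\mathbb P(\Gamma\ge\beta,\ R_j+\Sigma_j>M_0)\le c_0P_n/4.$$
The rest of the event $\{\Gamma\ge\beta\}$ has probability at least $c_0P_n/2$. On it, (III.4) gives $\Lambda L\ge3/T-C_1M_0\rho$, and $\tilde\Sigma\le M_0+\sum_{k\ge1}2^{3k/2}4^{1-k}$. This proves the lower bound for large $M$.

*Step 5: Two very reliable outputs.* Let $K$ be a large constant. In addition to $\mathcal E$, require
$$\phi_{n-1}<\frac1{n\sqrt M},\qquad\pi-\phi_n<\frac1{n\sqrt M},\qquad G_{n-1},G_n\in[K,K+1].$$
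By independence, the combined event has probability at least $cn^{-2}P_n$, where $c$ depends on $K$ and $M$.

For each $t\in\mathcal T$, one of these two pairs satisfies $|1-r\zeta|\le1-|r|+2/n\le4u$. By the lower bound in (II.3), the two pairs add at least $K\rho/32-O(n^{-1/2})$ to $\Delta^\circ$. Hence $\Delta\ge1/T$ if $K\ge32M$.

Suppose also that $\mathcal A$ holds, so that all normalizing sums lie in $[n/3,2n]$. Each term of $J_V$ is at most $\max\{a_y,b_y\}^2/\min\{a_y,b_y\}$, so for every $q$,
$$J_V(q)\le Cn\Sigma^\circ\le CMn.$$
Output $n-1$ of $W$ has $a\ge K/(3n)$ and $b\le2a/n^2$. For $q\le n^{-2}$, its term alone gives
$$J_W(q)\ge\frac{(a/2)^2}{3a/n^2}\ge\frac{Kn}{36}.$$
Output $n$ gives the same bound for $1-q\le n^{-2}$. So $J_W\ge2J_V$ on both ranges once $K$ is large.

Finally, the two special pairs can be placed at any of the $n(n-1)$ ordered pairs of indices. The resulting events are equally likely. They are disjoint, because $\Sigma^\circ\le M$ forces $d(\phi)\ge1/(n\sqrt M)$ at all other indices. Their union has probability at least $cP_n$, and by (II.4) this remains true after intersecting with $\mathcal A$. $\square$

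This gives the first main result. For $n=1$, the equalized channels have at most three outputs, which is the setting of [3, Lemma III.2].

**Theorem III.2.** *Two independent BISO channels with $2n$ outputs, drawn from Jeffreys' prior, are less noisy comparable with probability $\asymp n^{-3/16}$ as $n\to\infty$. The same holds after they are equalized.*

*Proof.* By symmetry, it suffices to estimate the probability that $W$ dominates $V$. A BISO channel is a mixture of binary symmetric channels, and
$$J_W(q)=\sum_i\frac{G_i}S\,\frac{4\cos^2\phi_i}{1-(1-2q)^2\cos^2\phi_i}.\tag{III.6}$$
Substitute $(1-2q)^2=4r/(1+r)^2$, that is, $4q(1-q)=e^{-2t}$ with $t\ge0$. The denominator becomes that of a Poisson kernel:
$$\frac1{1-(1-2q)^2\cos^2\phi}=\frac{1+r}{1-r}\Big(1+2\sum_{k\ge1}r^k\cos2k\phi\Big).$$
It follows that $\eta_{KL}(W)=(1+\hat W_1)/2$ and
$$J_W(q)=\frac{2(1+r)^2}{1-r}\Big[1+(1+r)\sum_{k\ge0}\hat W_{k+1}r^k\Big],$$
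$$\frac{J_W(q)}{\eta_{KL}(W)}=\frac{4(1+r)^2}{1-r}\Big[1+\frac r{1+\hat W_1}\sum_{k\ge0}(\hat W_{k+1}+\hat W_{k+2})r^k\Big].$$
For $t>0$, the inequality in (II.1) is therefore equivalent to $\Psi_W(t)\ge\Psi_V(t)$, where
$$\Psi_W=\frac nS\,\Phi_W\ \text{ in case (a)},\qquad\Psi_W=\frac n{S(1+\hat W_1)}\,\Phi_W\ \text{ in case (b)}.$$
On $\mathcal A$, both channels satisfy
$$|\Psi-\Phi|\le C\varepsilon n^{1/4}\le\frac1{2T}\quad\text{on }\mathcal T.\tag{III.7}$$
So domination and $\mathcal A$ together imply $\Delta\ge-1/T$ on $\mathcal T$. Claim 1 of Proposition III.1 and (II.4) give the upper bound.

On the event in claim 2, (III.7) gives the required inequality for $t\le T$. For $t>T$ we have $\min\{q,1-q\}\le n^{-2}$, and so $J_W\ge2J_V$. This also suffices in case (b), because $\eta_{KL}(W)\le2\eta_{KL}(V)$ on $\mathcal A$. $\square$

**Remark III.3.** The decay is caused by nearly noiseless outputs and disappears when the prior makes them rare enough. Under the symmetric Dirichlet law with parameter $\alpha>2$, (III.6) holds with $G_i\sim$ Gamma$(2\alpha)$ and with $\theta_i=\cos\phi_i$ of density proportional to $(1-\theta^2)^{\alpha-1}$. The functions $f_s=\theta^2/(1-s\theta^2)$, $s\in[0,1]$, increase with $s$, and $f_1$ is square integrable. The central limit theorem for VC-subgraph classes [15] then gives $\sqrt n(J_W-J_V)$ a continuous Gaussian limit in the variable $s$. Its covariance is a positive multiple of $\operatorname{Cov}(f_s,f_{s'})>0$, so its support contains a strictly positive function. The probability of less noisy comparability therefore stays bounded away from zero for this prior.

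We return to Jeffreys' prior and turn to the more capable order. For $j\ge1$, define
$$\ell_j(r)=\frac{3\sum_{i=0}^{j-1}(2i+1)r^i}{j(4j^2-1)},\qquad\Xi(r)=\sum_{j\ge1}g_j\ell_j(r).$$

**Theorem III.4.** *The probability that two independent BISO channels with $2n$ outputs, drawn from Jeffreys' prior, are more capable comparable converges to*
$$p_{\rm m.c.}=\mathbb P(\Xi\text{ has no zero in }[0,1])\in(0.69,\,0.85).$$

*Proof.* Let $\psi(\theta)$ be the even part of $(1+\theta)\log(1+\theta)$. With $x=|1-2q|=2\sqrt r/(1+r)$,
$$I_W(q)=\sum_i\frac{G_i}S\big[\psi(\cos\phi_i)-\psi(x\cos\phi_i)\big].$$
From $\log(1+x\cos\phi)=-\log(1+r)-2\sum_{k\ge1}(-\sqrt r)^k\cos(k\phi)/k$, the coefficient of $\cos2j\phi$ in $\psi(x\cos\phi)$ is
$$\frac{r^j\,[(2j+1)-(2j-1)r]}{(1+r)\,j(4j^2-1)},\qquad j\ge1.$$
Subtracting this from its value at $r=1$ gives
$$I_W(q)-I_V(q)=\frac{(1-r)^2}{3(1+r)}\sum_{j\ge1}(\hat W_j-\hat V_j)\ell_j(r),\qquad0\le r<1.\tag{III.8}$$

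Next, write $\ell_j'(r)=\sum_{1\le i<j}m_{ji}r^{i-1}$, where $m_{ji}=3i(2i+1)/(j(4j^2-1))$. The row sums of this triangular matrix are $(j-1)(4j+1)/(2(4j^2-1))\le1/2$. Its column sums are at most $3/4$, by telescoping
$$\frac1{j(4j^2-1)}\le\frac1{4(j-1)(2j-1)}-\frac1{4j(2j+1)}.$$
Schur's test yields
$$\sum_j\ell_j'(r)^2\le\frac3{8(1-r^2)}.\tag{III.9}$$

Consider the Hilbert space with squared norm $f(0)^2+\int_0^1f'(r)^2\sqrt{1-r^2}\,dr$, which embeds continuously in $C[0,1]$. By (III.9), the squared norms of the $\ell_j$ are summable. So $G\sum_j\cos(2j\phi)\ell_j$ is a centered, square integrable random element of this space. The Hilbert space central limit theorem and $S/n\to1$ give
$$\sqrt{n/2}\,\sum_j(\hat W_j-\hat V_j)\ell_j\ \Rightarrow\ \Xi\quad\text{in }C[0,1].$$
Since $\ell_1=1$, the minimum and maximum of $\Xi$ have no atoms. Together with (III.8), this proves convergence to $p_{\rm m.c.}$.

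The function $\Xi$ has a zero exactly when $-g_1$ lies in the range of $\Xi-g_1$, which is independent of $g_1$. Hence, by (III.9),
$$1-p_{\rm m.c.}\le\frac1{\sqrt{2\pi}}\,\mathbb E\int_0^1|\Xi'|\le\frac1\pi\int_0^1\sqrt{\frac3{8(1-r^2)}}\,dr=\sqrt{\frac3{32}}<0.31.$$

For the other bound, the sums $\sum_jj^k/(4j^2-1)^2$ for $k=-2,0,2$ equal $5\pi^2/12-4$, $(\pi^2-8)/16$ and $\pi^2/64$. So $\Xi(0)$ and $\Xi(1)$ have correlation
$$\varrho=\frac{\pi^2-8}{2\pi\sqrt{5\pi^2/12-4}}<0.888.$$
They have opposite signs with probability $\arccos(\varrho)/\pi>0.15$. $\square$

## IV. Extension to general binary channels

Without symmetry, the ends $q\to0$ and $q\to1$ impose separate conditions, and the exponent doubles. The additional work comes from normalizing the two rows separately.

**Theorem IV.1.** *Let $W,V$ be independent binary channels with $n$ outputs, drawn from Jeffreys' prior. As $n\to\infty$:*

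1. *they are less noisy comparable with probability $\asymp n^{-3/8}$;*
2. *the probability that they are more capable comparable converges to a limit in $(0,1)$.*

*Proof.* We use case (c). Put $q=1/(1+e^{2t})$ and
$$H_W(t)=\sum_y\frac{a_yb_y}{e^{-t}a_y+e^tb_y},\qquad\Psi_W(t)=\sqrt n\,\Big[\cosh\tfrac t2-4\cosh^3\tfrac t2\;H_W(t)\Big].$$
The identity $q(1-q)(a-b)^2+ab=(qa+(1-q)b)((1-q)a+qb)$ gives $q(1-q)J_W=1-2\cosh(t)H_W$. Thus
$$q(1-q)(J_W-J_V)=\frac{\cosh t}{2\sqrt n\cosh^3(t/2)}\,(\Psi_W-\Psi_V).\tag{IV.1}$$

Let $H$ be defined like $H_W$, but from the unnormalized $A_i,B_i$. With $\tau=\frac12\log(S_A/S_B)$, we have $H_W(t)=H(t+\tau)/\sqrt{S_AS_B}$. Using $\sin\phi/(1-2r\cos\phi+r^2)=\sum_{k\ge1}r^{k-1}\sin k\phi$, a single term of $H(t)$ equals
$$\frac{G(1-r^2)\sin^2\phi}{4(1-2r\cos\phi+r^2)}=\frac{G(1-r^2)}8\Big[1+r\cos\phi-\sqrt{1-r^2}\,\kappa_t(\phi)\Big].$$
Summing over the sample gives
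$$8\cosh^3(t/2)\,H(t)=2\sqrt{S_AS_B}\,\cosh(t/2+\tau)-\sqrt n\,\Phi_W(t).$$
Evaluate this at $t+\tau$ and put $w=\tanh(\tau/2)$. The addition formulas give the exact expression
$$\Psi_W(t)=\frac n{2\sqrt{S_AS_B}}\,\frac{\cosh^3(t/2)}{\cosh^3((t+\tau)/2)}\,\Phi_W(t+\tau)-\frac{\sqrt n\,w^2(3+rw)}{(1+rw)^3\cosh(t/2)}.$$
On $\mathcal A$ we have $|\tau|\le C\varepsilon$. Hence, for all real $t$,
$$|\Psi_W(t)-\Phi_W(t)|\le C\sqrt n\,\varepsilon^2+C\varepsilon\sup_{|s-t|\le1}\big(|\Phi_W(s)|+|\Phi_W'(s)|\big).\tag{IV.2}$$

1\) On $\mathcal A$, the right side of (IV.2) is at most $1/(2T)$ for $|t|\le T$, and likewise for $V$. For $|t|>T$, we have $\min\{q,1-q\}\le n^{-2}$. Both bounds now follow from (IV.1) and Proposition III.1, exactly as in Theorem III.2.

2\) Since $I_W''=-J_W$ and $I_W(0)=I_W(1)=0$,
$$I_W(p)=\int_0^1\min\{q(1-p),\,p(1-q)\}\,J_W(q)\,dq.$$
Let $\mu$ be the finite measure $\cosh(t)\cosh^{-3}(t/2)\,dt$. By (IV.1) and $|dq|=2q(1-q)\,dt$,
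$$\sqrt n\,\frac{I_W(p)-I_V(p)}{p(1-p)}=\mathcal K(\Psi_W-\Psi_V)(p),\qquad\mathcal Kf(p)=\int\min\Big\{\frac qp,\frac{1-q}{1-p}\Big\}f\,d\mu.$$
The kernel lies in $(0,1]$ and is continuous in $p\in[0,1]$, so $\mathcal K:L^2(\mu)\to C[0,1]$ is bounded. By (IV.2) and (II.2), $\Psi_W-\Phi_W\to0$ in $L^2(\mu)$ in probability. The central limit theorem in $L^2(\mu)$ now shows that the left side converges in law to $\sqrt2\,\mathcal KZ$.

The process $\mathcal KZ$ is $g_0$ times a strictly positive function, plus a process independent of $g_0$. So its minimum and maximum are almost surely nonzero, and its minimum is positive with positive probability. The limit therefore exists and is positive.

Finally, $\mathcal KZ(0)+\mathcal KZ(1)=\int Z\,d\mu$ and $\mathcal KZ(0)-\mathcal KZ(1)=\int\tanh(t)Z\,d\mu$ are nondegenerate Gaussians. They are independent, because they involve only the even and only the odd $g_k$, respectively. Hence $\mathcal KZ(0)$ and $\mathcal KZ(1)$ have opposite signs with positive probability, and the limit is below one. $\square$

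## V. Applications

In both settings below, the two component channels are drawn independently from Jeffreys' prior.

### A. Wiretap channels

Let $W$ lead to the receiver and $V$ to the eavesdropper. The secrecy capacity is $\max_{P_{UX}}[I(U:Y)-I(U:Y')]$ [16], which vanishes exactly when $V\succeq_{\rm l.n.}W$. By Theorems III.2 and IV.1, it is zero with probability $\asymp n^{-3/16}$ for BISO channels and $\asymp n^{-3/8}$ for general binary channels.

For BISO channels, the eavesdropper is more capable but not less noisy with probability tending to $p_{\rm m.c.}/2>1/3$. In all these cases the secrecy capacity is positive, although the choice $U=X$ gives rate zero.

### B. Broadcast channels

Superposition coding achieves the capacity region of a two-receiver broadcast channel whenever one receiver is more capable [17]. By Theorem III.4, this determines the capacity region of more than $69\%$ of BISO broadcast channels for large $n$. By Theorem III.2, the less noisy class, which contains the degraded class, covers only a fraction of order $n^{-3/16}$.
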